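# Rational Learning and Least Squares in Networks of Cournot Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Firms in a network of Cournot markets with linear demand learn unknown market sizes from noisy local prices. I compare myopic Bayesian firms with the misspecified least squares learners of Kreuzmair (2024). The criterion is the coefficient of $\log T$ in their cumulative squared distance from the full-information equilibrium. On every network, with quadratic costs or fixed outputs, the Bayesian coefficient is at most the least squares coefficient. For fixed outputs, symmetric networks and independent Gaussian uncertainty, I determine the Bayesian coefficient exactly from the spectrum of the network. In this setting, on large periodic lattices of dimension at least three, the ratio of the two coefficients tends to one. In dimensions one and two its limit is at least $n/(n+2)$, where $n$ is the number of firms per market. On these large lattices Bayesian firms lose at least $n/8$ times as much as a planner who sees all prices, while a simple trend-following forecast loses at most $\sqrt{n+1}$ times as much.

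**Keywords:** Cournot competition, Bayesian learning, least squares learning, information externalities, networks

## 1 Introduction

Prices are supposed to let people act on knowledge that none of them holds (Hayek, 1945). When trade takes place on many connected markets, however, each firm sees only a few prices. These move with transitory shocks and with the mistakes of firms that it never meets. Kreuzmair (2024) asks how quickly such an economy finds its equilibrium. In that paper firms estimate the size of each market by least squares and ignore their rivals. Their slowest task turns out to be dividing a given output between markets.

This leaves open whether the speed of learning is a property of the market or of the naive rule. To separate the two we need to know how firms would fare if they understood the economy and drew every correct inference from their prices. Each such firm must infer what its rivals have learned from markets it cannot see, and the rivals face the same problem. This is the regress of expectations described by Townsend (1983).

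In this paper I compute the long-run cost of this inference problem. With demand shocks, the expected squared distance from equilibrium under least squares is of order $1/t$, as it is for a planner who observes all prices. The cumulative loss up to date $T$ is then about $C\log T$, and all differences lie in the coefficient $C$. Throughout, demand is linear, sign constraints are ignored, and rational firms are Bayesians who maximize current profit.

The first result holds for every network and every prior with finite variance, with quadratic costs or fixed outputs. The coefficient of rational learning never exceeds that of least squares (Theorem 1).

The main result is an exact formula for the rational coefficient (Theorem 2). It covers firms that divide fixed outputs between markets, when the network is symmetric and market sizes and shocks are independent and Gaussian. The spectrum of the network determines a finite union of intervals, and the coefficient is an explicit function of that set. If the set is a single interval, rational firms do exactly as well as firms that correct their last error with the best common gain of order $1/t$. If it has gaps, they do better on average, but their rescaled loss oscillates forever.

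The formula shows that the value of rationality depends on the network. In the complete network rational firms match the planner, while least squares is worse by a factor of about $n/4$, with $n$ firms per market. On large periodic lattices of dimension at least three, rational firms gain nothing: the ratio of their coefficient to that of least squares tends to one. On large circles and planar lattices its limit is at least $n/(n+2)$ (Theorem 3). In thick markets most of this loss is avoidable. On any network, a forecast that uses only the local price and a trend term comes within a factor $\sqrt{n+1}$ of the planner (Proposition 5.1).

Vives (1993) shows that rational agents can learn slowly from a noisy aggregate of their actions, and Vives (1997) studies the information externality responsible. Jun and Vives (1996) obtain convergence to the full-information equilibrium at rate $t^{-1/2}$ in a linear market. These papers are the closest to the question asked here. In all of them the price history is public.

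Eksin et al. (2014) give a recursive filter for myopic Bayesian play in Gaussian network games where neighbors' actions are observed exactly. Dasaratha et al. (2023) and Huang et al. (2024) find limits to rational learning in networks without payoff interactions. Bateni et al. (2026) obtain optimal rates for agents who pass predictions along a directed network. Wu and Zeevi (2026) compare sellers who omit their rivals from a regression with sellers who include them. I know of no earlier exact long-run loss for Bayesian firms that learn from different noisy prices in a network.

The proofs borrow several ideas. That Bayesian equilibrium solves a team problem goes back to Radner (1962); see also Ui (2009), and Abolhassani et al. (2014) for the potential of the network game. The resulting orthogonality relations are those of conjugate gradient methods (Hestenes & Stiefel, 1952; Drori & Taylor, 2020). The set of intervals in Theorem 2 is known in random matrix theory as the support of a Marchenko–Pastur law (Silverstein & Choi, 1995), and the bound in Theorem 1 resembles the norm formula of Lehner (1999). The passage from determinants to traces follows the approach of Stahl and Totik (1992) and Killip and Simon (2003) to orthogonal polynomials.

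Section 2 sets out the model and Section 3 treats general networks. Section 4 gives the exact formula and applies it to standard networks. Section 5 measures the information externality and Section 6 concludes. Proofs are in the Appendix.

## 2 Model

There are $M$ markets and $J$ firms, linked by a connected bipartite graph with biadjacency matrix $G\in\{0,1\}^{M\times J}$. Firm $j$ sells on the $M_j$ markets in $\mathcal M_j$, and $n$ is the largest number of firms on a market. At date $t=1,2,\dots$ firm $j$ supplies $q_t^{m,j}$ to market $m$. Market and firm totals are $Q_t^m$ and $Q_t^j$. Prices are

$$p_t^m=\alpha^m-Q_t^m+\varepsilon_t^m. \tag{1}$$

The vector $\alpha$ of market sizes is drawn once from a common prior with finite variance. The shocks are i.i.d. across markets and dates, with mean zero and variance $\sigma^2>0$. They are independent of $\alpha$ and of any initial signals. At date $t$ firm $j$ knows its initial signals and the past prices on its own markets. I denote this information by $\mathcal F_t^j$.

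Costs are $\frac c2(Q^j)^2$ with $c\ge0$. The unit slope in (1) is a normalization, and the costs in Kreuzmair (2024) correspond to $c=2/\beta$. I also allow *fixed outputs*, written $c=\infty$, where a firm only decides how to divide a given total.

All variables are deviations from the equilibrium at the prior mean. Thus $\mathbb E\alpha=0$, and fixed outputs mean $Q^j=0$. As in the analytical part of Kreuzmair (2024), I do not impose sign constraints.

Let $\mathcal X_j$ be the space of choices of firm $j$. This is $\mathbb R^{\mathcal M_j}$ if $c<\infty$ and its zero-sum subspace if $c=\infty$. On $\mathcal X=\prod_j\mathcal X_j$ define $(Bq)^m=Q^m$ and $(Fq)^{m,j}=Q^j$, with the convention $cF=0$ for fixed outputs. The adjoint $B^\top$ gives each firm the vector of its own prices, projected on $\mathcal X_j$. Put

$$H=I+cF+B^\top B.$$

The full-information Cournot–Nash equilibrium is $q^*=H^{-1}B^\top\alpha$. The *loss* at date $t$ and the *cumulative loss* are

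$$\Delta_t=\tfrac12\,\mathbb E\,(q_t-q^*)^\top H(q_t-q^*),\qquad R_T=\sum_{t\le T}\Delta_t. \tag{2}$$

The loss combines the squared errors in individual quantities, firm totals and market totals. It is the expected shortfall in the potential of the game.

The model has a second reading. Let each firm be a continuum of price takers with delivery cost $\frac12(q^{m,j})^2$ on each link. The first-order conditions are unchanged, maximizing current profit is optimal even for patient firms, and $\Delta_t$ is the expected deadweight loss.

## 3 General Network

### Firm decisions

The vector of realized marginal profits is

$$y_t=B^\top p_t-(I+cF)q_t=g_t+B^\top\varepsilon_t,\qquad g_t=H(q^*-q_t). \tag{3}$$

Firm $j$ observes its block $y_t^j$ after trading.

**Definition 3.1 (Rational learning).** Firms learn rationally if, at each date, $q_t$ is a square-integrable Bayesian Nash equilibrium of the one-period game with information $(\mathcal F_t^j)_j$.

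Profits are concave in own quantities, so the equilibrium condition is $\mathbb E[g_t^j\mid\mathcal F_t^j]=0$ for every $j$. Let $\mathcal S_t$ be the closed space of square-integrable profiles whose $j$-th block is $\mathcal F_t^j$-measurable. The condition says that $g_t$ is orthogonal to $\mathcal S_t$. Equivalently, $q_t$ is the projection of $q^*$ on $\mathcal S_t$ in the norm given by (2). By induction on $t$, the rational path exists and is unique.

### Dynamics of firm beliefs

A least squares firm in Kreuzmair (2024) estimates its demand intercepts by $a_t^{m,j}=a_{t-1}^{m,j}+t^{-1}(p_t^m+q_t^{m,j}-a_{t-1}^{m,j})$. It then sets $(2I+cF)q_{t+1}$ equal to the projection of $a_t$ on $\mathcal X$. Eliminating the beliefs gives

$$q_{t+1}=q_t+\frac1{2t}Z^{-1}y_t \tag{4}$$

with $Z=I+\frac c2F$.

More generally, I call (4) an *adaptive rule* whenever $Z$ is symmetric, positive definite and block diagonal by firm. All adaptive rules start from $q_1=0$. For least squares, other starting points can add the slow distributive error identified by Kreuzmair (2024), which only increases the long-run loss.

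Choose a basis $(u_i)$ of $\mathcal X$ that is orthonormal for $Z$ and satisfies $Hu_i=h_iZu_i$. Call $Z$ *admissible* if $h_i>1$ whenever $Bu_i\ne0$.

**Proposition 3.1.** *Under an admissible adaptive rule,*

$$t\Delta_t\to C(Z)=\frac{\sigma^2}8\sum_{i:\,Bu_i\neq0}|Bu_i|^2\frac{h_i}{h_i-1}.$$

*Least squares is admissible and satisfies $Z\preceq H$. With fixed outputs its coefficient is*

$$C_{LS}=\frac{\sigma^2}8(\nu+M-1),\qquad \nu=\sum_j(M_j-1). \tag{5}$$

*Proof.* See Appendix A.1. □

A planner who sees all prices and quantities observes $\alpha+\varepsilon_t$ at each date. Playing the equilibrium for the sample mean gives

$$t\Delta_t\to C_P=\frac{\sigma^2}2\operatorname{tr}BH^{-1}B^\top=\frac{\sigma^2}2\operatorname{tr}(I-\Lambda^{-1}),\qquad \Lambda=I+B(I+cF)^{-1}B^\top. \tag{6}$$

**Theorem 1 (Rational Learning).** *For every network, every $c\in[0,\infty]$, every prior with finite variance and any initial signals, rational learning satisfies $\Delta_t=O(1/t)$ and*

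$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le C(Z)$$

*for every admissible $Z\preceq H$. In particular, the upper limit is at most $C_{LS}$.*

*Proof.* See Appendix A.2. □

Rational firms minimize each date's loss given their information, but this alone does not give the theorem. Different rules generate different prices and hence different information. Section 5 presents a rule that can beat rational learning.

## 4 Networks with a special structure

### 4.1 Symmetric networks

**Definition 4.1 (Symmetry).** A network is symmetric if all firms serve the same number $\bar M\ge2$ of markets and every power of $GG^\top$ has two properties. Its diagonal entries are all equal, and its entries at pairs of distinct markets that share a firm are all equal.

The conditions on $GG^\top$ hold whenever the automorphisms of the network act transitively on markets and on pairs of markets that share a firm. Complete networks, circles, periodic lattices and hypercubes are examples.

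**Assumption S.** The network is symmetric and outputs are fixed. The market sizes are i.i.d. Gaussian with variance $v>0$, the shocks are Gaussian, and there are no initial signals.

Under this assumption $BB^\top=nI-GG^\top/\bar M$, with trace $\nu$. Write its distinct nonzero eigenvalues as $\lambda_i-1$, where $1<\lambda_1<\dots<\lambda_K$. Let $\pi_i$ be the share of the trace contributed by the $i$-th of them, counting multiplicity. Define

$$f(\zeta)=\frac1\zeta+\sum_{i=1}^K\frac{\pi_i}{\lambda_i-\zeta}=\sum_{i=1}^K\frac{\pi_i\lambda_i}{\zeta(\lambda_i-\zeta)}. \tag{7}$$

The adaptive rule with common gain $Z=\zeta I$ is admissible for $0<\zeta<\lambda_1$. By Proposition 3.1 its coefficient is $\nu\sigma^2f(\zeta)/8$. Least squares is the case $\zeta=1$, and the best common gain achieves

$$C_{AD}=\frac{\nu\sigma^2}8\,b,\qquad b=\min_{0<\zeta<\lambda_1}f(\zeta).$$

Rational learning depends on the values of $f$ at complex gains. Let $\Sigma^\circ$ be the set of $x>0$ for which $f(\zeta)=x$ has a non-real solution, and let $\Sigma$ be its closure. Appendix A.3 shows that

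$$\Sigma=[a_0,b_0]\cup\dots\cup[a_L,b_L],\qquad 0=a_0<b_0<a_1<\dots<b_L, \tag{8}$$

with $b_L=b$. It also shows that there are unique points $z_l\in(b_{l-1},a_l)$ such that

$$\int_{b_{l-1}}^{a_l}\frac{x\prod_{i=1}^L(x-z_i)}{\sqrt{\prod_{i=0}^L|x-a_i||x-b_i|}}\,dx=0,\qquad l=1,\dots,L. \tag{9}$$

Put

$$\ell(\Sigma)=\frac12\sum_{l=0}^L(a_l+b_l)-\sum_{l=1}^Lz_l .$$

For a single interval this is $b/2$. I write $|\Sigma|$ for the total length of $\Sigma$.

**Theorem 2 (Exact Loss).** *Under Assumption S, rational learning satisfies*

$$\lim_{T\to\infty}\frac{R_T}{\log T}=C_{RE}=\frac{\nu\sigma^2}4\,\ell(\Sigma).$$

*Moreover,*

$$\frac{\nu\sigma^2}8|\Sigma|\ \le\ C_{RE}\ \le\ C_{AD}\ \le\ \limsup_{t\to\infty}t\Delta_t .$$

*If $\Sigma$ is an interval, then $C_{RE}=C_{AD}$. Otherwise $C_{RE}<C_{AD}$ and $t\Delta_t$ does not converge.*

*Proof.* See Appendix A.4. □

Two restrictions drive the result. By symmetry, firms apply the same filter to every spatial pattern of errors, although prices react to these patterns with different strengths $\lambda_i$. By rationality, their realized marginal profits are serially uncorrelated. Together these determine the loss, without any need to track higher-order beliefs.

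### 4.2 Complete networks and small circles

Maintain Assumption S. In the complete network $K=1$ and $\lambda_1=n+1$, so $\Sigma=[0,4/(n+1)]$. Hence

$$C_{RE}=C_P,\qquad C_{LS}=\frac{(n+1)^2}{4n}\,C_P .$$

In any symmetric network, $f(\lambda_1/2)\le4/\lambda_1$ and $C_P\ge\nu\sigma^2/(2\lambda_K)$. Thus $C_{RE}\le(\lambda_K/\lambda_1)C_P$. Rational firms stay close to the planner when the network is well connected in this spectral sense.

Gaps also occur. Take a circle of twelve markets with $k$ firms between each pair of neighbors. At $\zeta=k/4$ we have $\zeta^2f'(\zeta)\to-0.77\ldots$ as $k\to\infty$. For large $k$, an open set of values of $f$ is therefore attained three times in $(\lambda_1,\lambda_2)$. By the root count in Appendix A.3, all solutions then lie in $(\lambda_1,\lambda_K)$, so these values lie in a gap of $\Sigma$.

### 4.3 Lattices

Place the markets on the periodic lattice $(\mathbb Z/N\mathbb Z)^d$, with $k$ firms serving each pair of neighbors. Then $n=2dk$ and $\nu=Mn/2$. The circle is the case $d=1$.

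**Theorem 3 (Equivalence on Lattices).** *Under Assumption S, fix $d$ and $k$ and let $N\to\infty$. If $d\ge3$, then*

$$\lim\frac{C_{RE}}M=\lim\frac{C_{LS}}M=\frac{(n+2)\sigma^2}{16}.$$

*For every $d\ge1$, the ratio $C_{RE}/C_{LS}$ has a limit in $[\frac n{n+2},1]$, and $\liminf C_{RE}/C_P\ge(n+2)/8$.*

*Proof.* See Appendix A.5. □

The horizon tends to infinity first and the size of the lattice second.

The equality is tied to the exponent $\frac12$ found by Kreuzmair (2024). A large lattice has patterns of shipments that barely move prices. Least squares corrects them at a rate just above $\frac12$, the smallest rate compatible with a loss of order $1/t$. A larger gain would pass more noise into all other patterns. For $d\ge3$ the least squares gain is asymptotically the best common gain, and rational firms do no better.

## 5 The information externality

The factor $n$ in Theorem 3 is not forced by the fact that firms see only local prices. Let the firms on each market keep a price forecast $\hat p_t^m$ and a trend $\tau_t^m$, both starting at zero. With $a=(n+1)^{-1/2}$ they update

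$$\hat p_{t+1}=\hat p_t+\frac1t\big[a(p_t-\hat p_t)+\tau_t\big],\qquad
\tau_{t+1}=\tau_t+\frac1t\Big[\frac{1-a}2(p_t-\hat p_t)-\tau_t\Big]. \tag{10}$$

Each firm satisfies its first-order condition at the forecast, so that $(I+cF)q_t=B^\top\hat p_t$. This is a decreasing-gain version of the trend forecast of Holt (2004), with the square-root tuning familiar from momentum methods in optimization.

**Proposition 5.1.** *For every network, every $c\in[0,\infty]$ and every prior with finite variance, rule (10) satisfies $\lim t\Delta_t\le\sqrt{n+1}\,C_P$.*

*Proof.* See Appendix A.6. □

On the large lattices of Theorem 3, rational learning therefore loses at least $\sqrt{n+1}/8$ times as much as this rule. Rational firms use their information optimally, so any advantage of (10) comes from the information that its prices generate.

## 6 Conclusion

I have computed the long-run loss of myopic Bayesian firms that divide fixed outputs between markets on a symmetric Gaussian network. On well-connected networks they come close to a planner. On large lattices they do little or no better than least squares learners who ignore their rivals, and in thick markets both are beaten by a simple trend rule.

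The upper bound holds for all networks and quadratic costs, but I have proved the exact formula only under Assumption S. With variable outputs each firm runs separate filters for its total and for its allocation, and these need not commute. That case, asymmetric networks, and large firms that manipulate their rivals' beliefs remain open.

## A Appendix

### A.1 Proof of Proposition 3.1

The following fact is standard in stochastic approximation (Benveniste et al., 1990).

**Lemma A.1.** *Let $z_{t+1}=z_t+t^{-1}(Az_t+\eta_t)$, where $z_1$ is square integrable and $\eta_t$ is independent of $z_t$, with mean zero and covariance $\Omega$. Suppose all eigenvalues of $A'=A+\frac12I$ have negative real part. Then $t\,\mathbb Ez_tz_t^\top$ converges to the solution $X$ of $A'X+XA'^\top+\Omega=0$.*

*Proof.* The difference $Y_t=t\,\mathbb Ez_tz_t^\top-X$ satisfies

$$Y_{t+1}=Y_t+t^{-1}(A'Y_t+Y_tA'^\top)+O(t^{-2})(1+\|Y_t\|).$$

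The map $Y\mapsto A'Y+YA'^\top$ is stable. In a suitable norm, therefore, $\|Y_{t+1}\|\le(1-\epsilon/t)\|Y_t\|+O(t^{-2})$ for some $\epsilon>0$ and all large $t$. □

The coordinate $e_{i,t}=u_i^\top Z(q_t-q^*)$ follows

$$e_{i,t+1}=\Big(1-\frac{h_i}{2t}\Big)e_{i,t}+\frac1{2t}(Bu_i)^\top\varepsilon_t,\qquad e_{i,1}=-\frac{(Bu_i)^\top\alpha}{h_i}.$$

It is identically zero if $Bu_i=0$. Otherwise Lemma A.1 gives $t\,\mathbb Ee_{i,t}^2\to\sigma^2|Bu_i|^2/(4(h_i-1))$. Since $\Delta_t=\frac12\sum_ih_i\mathbb Ee_{i,t}^2$, the formula for $C(Z)$ follows.

For least squares $H-Z=\frac c2F+B^\top B$, so $h_i-1\ge|Bu_i|^2$. With fixed outputs this is an equality, and $C_{LS}=\frac{\sigma^2}8(\operatorname{tr}BB^\top+\operatorname{rank}B)$. Each firm contributes $M_j-1$ to the trace. By connectedness, $B^\top p=0$ exactly when $p$ is constant, so the rank is $M-1$. □

### A.2 Proof of Theorem 1

Write $\langle x,x'\rangle=\mathbb E\,x^\top x'$. The spaces $\mathcal S_t$ increase, so $\Delta_t$ is nonincreasing. Since $g_t\perp\mathcal S_t$,

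$$\langle g_r,H^{-1}g_t\rangle=\langle q^*-q_r,g_t\rangle=\langle q^*,g_t\rangle=2\Delta_t\qquad(r\le t). \tag{11}$$

If $X$ is block diagonal by firm and $r<t$, then $Xy_r\in\mathcal S_t$. Both $g_t$ and $B^\top\varepsilon_t$ are orthogonal to $\mathcal S_t$, so

$$\langle y_t,Xy_r\rangle=0\qquad(r<t). \tag{12}$$

Fix $\zeta\in(0,1)$ and let $Z'=\zeta Z\prec H$. For all vectors $u$ and $u'$,

$$(u+u')^\top H^{-1}(u+u')\le u^\top Z'^{-1}u+u'^\top(H-Z')^{-1}u'.$$

Indeed, the left side is $\max_x\{2x^\top(u+u')-x^\top Hx\}$. The right side results from splitting $H=Z'+(H-Z')$ and maximizing the two parts separately. In the basis $(u_i)$ we also have

$$\sigma^2\operatorname{tr}B\big[Z'^{-1}+(H-Z')^{-1}\big]B^\top=\sigma^2\sum_i|Bu_i|^2\Big(\frac1\zeta+\frac1{h_i-\zeta}\Big)=8C(Z').$$

For a finite real sequence $(s_t)$, take $u=\sum s_ty_t$ and $u'=-\sum s_tB^\top\varepsilon_t$. Taking expectations and using (11) and (12) gives

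$$2\sum_{r,t}s_rs_t\,\Delta_{\max(r,t)}\le\sum_ts_t^2\big(8C(Z')+\langle g_t,Z'^{-1}g_t\rangle\big). \tag{13}$$

The last inner product is $O(\Delta_t)$ and hence bounded. Choosing $s_t=1$ for $t\le T$ gives $T^2\Delta_T=O(T)$, so $\Delta_t=O(1/t)$.

Now choose $s_t=t^{-1/2}$ for $t\le T$. The left side of (13) is $\sum_{t\le T}\Delta_t(8+O(t^{-1/2}))=8R_T+O(1)$. The right side is $8C(Z')\log T+O(1)$. Finally, $C(Z')\to C(Z)$ as $\zeta\uparrow1$. □

### A.3 The set $\Sigma$ and its potential

For complex $\zeta\notin\{0,\lambda_1,\dots,\lambda_K\}$ put

$$\kappa(\zeta)=\sum_i\pi_i\Big|\frac\zeta{\zeta-\lambda_i}\Big|^2 .$$

Then $\operatorname{Im}f(\zeta)=(\kappa(\zeta)-1)\operatorname{Im}\zeta/|\zeta|^2$. For real $\zeta$ we have $f'(\zeta)=(\kappa(\zeta)-1)/\zeta^2$.

For $x\ne0$ the equation $f(\zeta)=x$ has $K+1$ roots, counted with multiplicity. On each interval $(\lambda_i,\lambda_{i+1})$ the function runs from $-\infty$ to $+\infty$, so each contains a root. On $(0,\lambda_1)$ it is strictly convex and tends to $+\infty$ at both ends. On each of $(-\infty,0)$ and $(\lambda_K,\infty)$ its range is $(-\infty,0)$.

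**Lemma A.2.** *The set $\Sigma$ has the form (8) with $b_L=b$. For $x>0$:*

1. *If $x\in\Sigma^\circ$, exactly two roots are non-real, and $\kappa>1$ at the others.*
2. *If $x\notin\Sigma^\circ$, some root in $(0,\lambda_K)$ has $\kappa\le1$.*
3. *If $x\notin\Sigma$, then $\kappa\ne1$ at every root.*

*Proof.* If two roots are non-real, each of the $K-1$ intervals $(\lambda_i,\lambda_{i+1})$ contains exactly one root. It is simple, so $f'>0$ there. This proves 1.

If $f'>0$ at every real root, there is none in $(0,\lambda_1)$ and only one in each $(\lambda_i,\lambda_{i+1})$. Two roots are then non-real, which proves 2.

Near a real critical point, $f$ takes real values at non-real points. Positive critical values therefore lie in $\Sigma$, which proves 3 and shows that $b\in\Sigma$.

The set $\Sigma^\circ$ is open, and the number of real roots is locally constant away from the finitely many critical values. All roots are real for $x>b$. Since $f(\zeta)\sim-\zeta^{-2}\sum_i\pi_i\lambda_i$ at infinity, all small $x>0$ belong to $\Sigma^\circ$. This gives (8). □

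**Lemma A.3.** *For any set $\Sigma$ of the form (8), the points in (9) exist and are unique, and $\ell(\Sigma)\ge|\Sigma|/2$. There is a probability measure $\rho$ on $\Sigma$, with density in $L^{3/2}$ and $\int x^{-1}d\rho<\infty$, such that*

$$U(z)=\operatorname{Re}z+\ell(\Sigma)\int\log|1-z/x|\,\rho(dx)$$

*is continuous on $\mathbb C$, zero on $\Sigma$, and positive on $(0,\infty)\setminus\Sigma$. If $\Sigma'\subsetneq\Sigma$ also has the form (8), then $\ell(\Sigma')<\ell(\Sigma)$.*

*Proof.* Conditions (9) are $L$ linear equations for the lower coefficients of a monic polynomial of degree $L$. Any polynomial with vanishing integrals has a zero in each of the $L$ gaps. The homogeneous system thus has only the zero solution, and the unique monic solution has one zero $z_l$ in each gap. Since $z_l<a_l$, we get $\ell\ge|\Sigma|/2$.

Let

$$\Psi(z)=\frac{z\prod_{l=1}^L(z-z_l)}{\sqrt{\prod_{l=0}^L(z-a_l)(z-b_l)}},$$

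analytic off $\Sigma$, with $\Psi(z)=1+\ell/z+O(z^{-2})$ at infinity. Follow its argument along the upper side of the real axis. On every interval of $\Sigma$ it equals $-i|\Psi|$. It is positive to the right of $b_L$. In each gap it is positive to the left of $z_l$ and negative to the right.

Cauchy's formula gives $\Psi(z)=1+\ell\int(z-x)^{-1}\rho(dx)$, where $\rho$ has density $|\Psi|/(\pi\ell)$ on $\Sigma$ and mass one. This density is $O(\sqrt x)$ at zero and has inverse square root singularities at the other endpoints. In the closed upper half-plane $U(z)=\operatorname{Re}\int_0^z\Psi$. The claims about $U$ follow from the signs of $\Psi$ and from (9). Note also that $U(z)=O(|z|^{3/2})$ at zero.

For the last claim let $\tilde U$ be the function belonging to $\Sigma'$, and put $h=\tilde U-U$. It is harmonic off $\Sigma$, and nonnegative and not identically zero on $\Sigma$. At infinity it equals $(\ell(\Sigma')-\ell(\Sigma))\log|z|+O(1)$.

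Suppose $\ell(\Sigma')\ge\ell(\Sigma)$. Then $h$ is bounded below, so it is positive off $\Sigma$ by the minimum principle. The function $w\mapsto h(-w^2)$ is then positive and harmonic on a small right half-disc and vanishes at zero. Hopf's lemma gives $h(-w^2)\ge\epsilon w$ for small $w>0$. This contradicts $h(-w^2)=O(w^3)$. □

### A.4 Proof of Theorem 2

The proof encodes the losses in a symmetric matrix whose trace is proportional to $R_T$. I locate its essential spectrum, estimate its determinants, and recover the trace from Lemma A.3.

#### Step 1: All firms use the same filter

**Lemma A.4.** *There are real numbers $W_{tr}$ such that $q_t=\sum_{r<t}W_{tr}y_r$ for all $t$.*

*Proof.* Call a random vector in $\mathbb R^M$ *polynomial* if it is a finite sum of polynomials in $GG^\top$ applied to $\alpha,\varepsilon_1,\varepsilon_2,\dots$. The cross-covariance of two polynomial vectors $\eta,\eta'$ is a polynomial in $GG^\top$. By symmetry, its restriction to $\mathcal M_j$ is $sI+s'\mathbf 1\mathbf 1^\top$, with $s$ and $s'$ independent of $j$. Consequently:

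- the cross-covariance of $(B^\top\eta)^j$ and $(B^\top\eta')^j$ is $s$ times the identity of $\mathcal X_j$;
- $(B^\top\eta)^j$ is uncorrelated with $\sum_{m\in\mathcal M_j}\eta'^m$.

Suppose the lemma holds before date $t$. Since $HB^\top=B^\top(I+BB^\top)$, the earlier prices are polynomial vectors, and the earlier $y_r$ are images under $B^\top$ of polynomial vectors.

Let $q$ minimize the loss among real linear combinations of $y_1,\dots,y_{t-1}$, and let $g=B^\top\alpha-Hq$. Then $g$ is also such an image, and $\langle g,y_r\rangle=0$ for $r<t$. By the first property, $g^j$ is uncorrelated with $y_r^j$. By the second, it is uncorrelated with the sum of firm $j$'s prices at date $r$.

These variables determine firm $j$'s past prices linearly, because $(B^\top p_r)^j=y_r^j+q_r^j$. All variables are centered and jointly Gaussian, so $\mathbb E[g^j\mid\mathcal F_t^j]=0$. As $q\in\mathcal S_t$, uniqueness gives $q_t=q$. □

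#### Step 2: Two identities

From here on matrices are indexed by dates, and $\mathbf 1$ is the infinite vector of ones. The matrix $W$ is strictly lower triangular. Products and inverses of lower triangular matrices with nonzero diagonal are defined entrywise by finite sums. They commute with restriction to the first $T$ dates, which I denote by a subscript $T$. Put

$$S_i=(I+\lambda_iW)^{-1},\qquad \xi_i=S_i\mathbf 1,\qquad \delta_t=\frac{2\Delta_t}{\nu\sigma^2},\qquad \Gamma=\operatorname{diag}\Big(\frac{\langle g_t,g_t\rangle}{\nu\sigma^2}\Big).$$

By Theorem 1, $\delta_t$ and $\Gamma_{tt}$ are $O(1/t)$. In particular $\delta\in\ell^2$ and $\Gamma$ is compact.

Every $y_t$ lies in the range of $B^\top$. Let $u$ be a unit eigenvector of $H$ in that range, with eigenvalue $\lambda_i$, so that $|Bu|^2=\lambda_i-1$. By (3) and Lemma A.4,

$$(u^\top y_t)_t=S_i\big((Bu)^\top(\alpha+\varepsilon_t)\big)_t . \tag{14}$$

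Sum the covariance matrices of these sequences over an orthonormal eigenbasis. By (12),

$$\sum_i\pi_i\Big(S_iS_i^\top+\frac v{\sigma^2}\xi_i\xi_i^\top\Big)=I+\Gamma. \tag{15}$$

It follows that $\xi_i\in\ell^2$, and that $S_i$ and $WS_i=(I-S_i)/\lambda_i$ are bounded on $\ell^2$.

By (14), the shocks enter $(u^\top g_t)_t$ through $S_i-I=-\lambda_iWS_i$. Hence $\pi_1\lambda_1^2\sum_r(WS_1)_{tr}^2\le\Gamma_{tt}$. In the Hilbert–Schmidt norm this gives

$$\|(WS_1)_T\|_{HS}^2=O(\log T). \tag{16}$$

Next compute $\langle q_t,y_r\rangle/(\nu\sigma^2)$ for $r<t$ in two ways. By Lemma A.4 and (12), it equals $W_{tr}(1+\Gamma_{rr})$. On the other hand, $y_r=g_r+B^\top\varepsilon_r$. The first term contributes $\delta_r-\delta_t$ by (11), and the second contributes $\sum_i\pi_i(WS_i)_{tr}$ by (14). Let $V$ be the strictly lower triangular matrix with $V_{tr}=\delta_r-\delta_t$. We have shown that

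$$V=W+W\Gamma-\sum_i\pi_iWS_i. \tag{17}$$

The matrix of interest is

$$D=\big(\delta_{\max(r,t)}\big)_{t,r}=\mathbf 1\delta^\top-V.$$

It is positive semidefinite by (11) and bounded on $\ell^2$ by (13). Its truncations satisfy $\operatorname{tr}D_T=2R_T/(\nu\sigma^2)=O(\log T)$.

#### Step 3: Complex gains

For $\zeta\in\mathbb C$ let $A_\zeta=(I+\zeta W)S_1$. These operators are bounded, injective and commute with each other. The inverses $A_{\lambda_i}^{-1}=(I+\lambda_1W)S_i$ are bounded as well.

**Lemma A.5.** *If $\kappa(\zeta)>1$, then $A_\zeta$ has a bounded inverse. If $\kappa(\zeta)<1$, it is bounded below.*

*Proof.* Put $\omega_i=\zeta/(\zeta-\lambda_i)$, so that $\kappa=\sum_i\pi_i|\omega_i|^2$. Direct calculation gives

$$\omega_iI-S_i=\frac{\lambda_i}{\zeta-\lambda_i}A_\zeta A_{\lambda_i}^{-1}. \tag{18}$$

Suppose $\kappa>1$ and let $Y=\sum_i\pi_i\bar\omega_iS_i$. By Cauchy–Schwarz and (15), $YY^*\preceq\kappa(I+\Gamma)$. So $Y$ differs by a compact operator from $(I+\Gamma)^{-1/2}Y$, whose norm is at most $\sqrt\kappa<\kappa$. Hence $\kappa I-Y$ is Fredholm of index zero.

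This operator is lower triangular, and its diagonal is nonzero because $|\sum_i\pi_i\bar\omega_i|\le\sqrt\kappa$. It is therefore injective, and so invertible. By (18), $\kappa I-Y=\sum_i\pi_i\bar\omega_i(\omega_iI-S_i)$ is the product of $A_\zeta$ and a bounded operator that commutes with it. Thus $A_\zeta$ is invertible.

Suppose $\kappa<1$. Assume that unit vectors $s_k$ tend weakly to zero and $A_\zeta^*s_k\to0$. Then (18) gives $\sum_i\pi_i\|S_i^\top s_k\|^2\to\kappa$, while (15) gives the limit $1$. No such sequence exists, so $A_\zeta^*$ has closed range, and so does $A_\zeta$. An injective operator with closed range is bounded below. □

For $x>0$ and $w\ge0$, let $\zeta_0,\dots,\zeta_K$ be the roots of $f(\zeta)+w/\zeta=x$. Comparing zeros, poles and the value at $z=0$ gives

$$x+(1+w)z-\sum_i\frac{\pi_iz}{1+\lambda_iz}=x\,\frac{\prod_{l=0}^K(1+\zeta_lz)}{\prod_{i=1}^K(1+\lambda_iz)}.$$

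Substitute $W$ for $z$ and use (17). The result is

$$S_1(xI+V+wW)=\Theta_w+WS_1\Gamma,\qquad \Theta_w=x\prod_{l=0}^KA_{\zeta_l}\prod_{i=1}^KA_{\lambda_i}^{-1}. \tag{19}$$

#### Step 4: The spectrum outside $\Sigma$

**Lemma A.6.** *The essential spectrum of $D$ is contained in $\Sigma$.*

*Proof.* Let $x>0$ lie outside $\Sigma$. By Lemmas A.2 and A.5, $\Theta_0$ is bounded below. By (19),

$$S_1(xI-D)=\Theta_0+WS_1\Gamma-\xi_1\delta^\top,$$

and the last two terms are compact. There is thus no weakly null sequence of unit vectors $s_k$ with $(xI-D)s_k\to0$. Weyl's criterion gives the claim. □

#### Step 5: Determinants inside $\Sigma$

Let $P_T(x)=\det(I-D_T/x)$ and $\psi=(xI+V)^{-1}\mathbf 1$. The matrix determinant lemma gives $P_T(x)=1-\delta_T^\top\psi_T$, where the subscripts denote truncated vectors. Hence

$$(xI-D_T)\psi_T=P_T(x)\mathbf 1_T. \tag{20}$$

**Lemma A.7.** *If $x\in\Sigma^\circ$, then $\limsup_T\log|P_T(x)|/\log T\le-\frac12$.*

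*Proof.* By (20), $\sqrt T|P_T(x)|\le(x+\|D\|)\|\psi_T\|$. It suffices to show that $\|\psi_T\|\le T^{o(1)}$. Introduce

$$\psi(w)=(xI+V+wW)^{-1}\mathbf 1,$$

whose entries are polynomials in $w\in\mathbb C$.

Consider first small real $w>0$. By Lemma A.2 and continuity, $f(\zeta)+w/\zeta=x$ has two non-real roots, and $\kappa>1$ at the others. Taking imaginary parts shows that $\kappa=1+w$ at the non-real roots. By Lemma A.5 there is thus $w_0>0$ such that $\Theta_w$ has a bounded inverse for $0<w\le w_0$. For these $w$, (19) gives

$$(I+\Theta_w^{-1}WS_1\Gamma)\psi(w)=\Theta_w^{-1}\xi_1 .$$

The operator on the left is the identity plus a compact, strictly lower triangular operator. It is injective, hence invertible. Therefore $\psi(w)\in\ell^2$ for $0<w\le w_0$.

Next take complex $w$ with $|w|\le w_0$. Then

$$(I+E)\psi(w)=\Theta_{w_0}^{-1}\xi_1,\qquad E=\Theta_{w_0}^{-1}WS_1\big(\Gamma+(w-w_0)I\big).$$

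The matrix $E$ is strictly lower triangular. By (16), $\|E_T\|_{HS}^2=O(\log T)$ uniformly in $w$.

The squared singular values $\mu_i$ of $I+E_T$ have product $1$ and sum $T+\|E_T\|_{HS}^2$. Thus $\sum_i(\mu_i-1-\log\mu_i)=\|E_T\|_{HS}^2$, and each term is nonnegative. This yields Carleman's bound $\|(I+E_T)^{-1}\|^2\le\exp(1+\|E_T\|_{HS}^2)$.

The continuous subharmonic functions $h_T(w)=\log\|\psi(w)_T\|/\log T$, for $T\ge2$, are therefore bounded above on $|w|\le w_0$ by a constant $C_0>0$. On $(0,w_0]$ they satisfy $\limsup_Th_T\le0$.

Bound $h_T(0)$ by its integral against harmonic measure for the disc slit along $[\epsilon,w_0]$ (Ransford, 1995, Chapter 4). By Fatou's lemma, $\limsup_Th_T(0)$ is at most $C_0$ times the harmonic measure of the circle. That measure tends to zero with $\epsilon$, so $\limsup_Th_T(0)\le0$. □

#### Step 6: The trace

Let $x_1,\dots,x_T\in[0,\|D\|]$ be the eigenvalues of $D_T$. Summing the definition of $U$ over them gives

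$$\operatorname{tr}D_T=-\ell(\Sigma)\int\log|P_T(x)|\,\rho(dx)+\sum_{i=1}^TU(x_i). \tag{21}$$

*Lower bound.* We have $\log|P_T(x)|\le\operatorname{tr}D_T/x=O(\log T)/x$, and $1/x$ is $\rho$-integrable. The set $\Sigma\setminus\Sigma^\circ$ is finite. Fatou's lemma, Lemma A.7 and $U\ge0$ on $[0,\infty)$ now give

$$\liminf_T\frac{\operatorname{tr}D_T}{\log T}\ge\frac{\ell(\Sigma)}2.$$

*Upper bound.* The first entry of $\psi$ is $1/x$. By (20) and the spectral theorem,

$$\frac1{xP_T(x)}=e_1^\top(xI-D_T)^{-1}\mathbf 1_T=\sum_i\frac{\beta_i}{x-x_i},\qquad \sum_i|\beta_i|\le\sqrt T.$$

The set on which such a sum exceeds $s$ in absolute value has length at most $8\sum_i|\beta_i|/s$ (Loomis, 1946). Hence $\int_0^b|\sqrt T\,xP_T(x)|^{-3/4}dx$ is bounded in $T$. Since the density of $\rho$ is in $L^{3/2}$, Hölder's inequality bounds $\int|\sqrt T\,xP_T(x)|^{-1/4}d\rho$ as well. By Jensen's inequality,

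$$-\int\log|P_T|\,d\rho\le\tfrac12\log T+O(1).$$

It remains to bound the sum in (21). Split the dates after $T$. The two off-diagonal blocks of $D$ have rank one, so deleting them changes the number of eigenvalues in any interval by at most two. By Lemma A.6, the number of eigenvalues of $D_T$ in a compact interval disjoint from $\Sigma$ is therefore bounded in $T$.

For each $\epsilon>0$, then, only $O(1)$ eigenvalues have $U(x_i)>\epsilon$. All eigenvalues with $U(x_i)>0$ exceed $b_0$, so there are at most $\operatorname{tr}D_T/b_0=O(\log T)$ of them. Thus $\sum_iU(x_i)=o(\log T)$, and

$$\limsup_T\frac{\operatorname{tr}D_T}{\log T}\le\frac{\ell(\Sigma)}2. \tag{22}$$

Since $R_T=\frac12\nu\sigma^2\operatorname{tr}D_T$, the formula for $C_{RE}$ follows.

*Remaining claims.* Lemma A.3 gives $|\Sigma|/2\le\ell(\Sigma)\le\ell([0,b])=b/2$. The second inequality is strict exactly when $\Sigma$ has a gap.

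Suppose that $\limsup t\Delta_t<C_{AD}$, that is, $4\limsup t\delta_t<b$. Choose $b'\in(a_L,b)$ above this number. The matrix $(1/\max(r,t))$ has norm $4$ on $\ell^2$ (Hardy et al., 1952, Chapter IX). Removing finitely many rows and columns of $D$ is a finite-rank change, so the essential norm of $D$ is at most $b'$.

The essential spectrum then lies in $\Sigma'=\Sigma\cap[0,b']$. The proof of (22) applies to any set of the form (8) that contains the essential spectrum. It gives $\ell(\Sigma)\le\ell(\Sigma')$, contrary to Lemma A.3.

Finally, if $t\Delta_t$ converges, its limit equals $C_{RE}$ and is at least $C_{AD}$. In that case $\Sigma$ is an interval. □

### A.5 Proof of Theorem 3

The eigenvalues of $I+BB^\top$ are

$$\lambda(\theta)=1+k\sum_{i=1}^d(1-\cos\theta_i)\in[1,n+1],\qquad \theta\in(2\pi/N)\{0,\dots,N-1\}^d.$$

The measures $\pi_N=\sum_i\pi_i\delta_{\lambda_i}$ therefore converge weakly to the atomless measure $\pi_\infty$ defined by

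$$\int\varphi\,d\pi_\infty=\frac2n\,\mathbb E\big[(\lambda(\theta)-1)\varphi(\lambda(\theta))\big],$$

with $\theta$ uniform on the torus. Let $f_N$ and $f_\infty$ be the corresponding functions (7), and put $b_\infty=\inf_{0<\zeta<1}f_\infty(\zeta)$. Since $f_\infty(\zeta)\ge1/\zeta$ on $(0,1)$ and $f_\infty(1)=1+2/n$,

$$1\le b_\infty\le1+\frac2n .$$

Pointwise convergence on $(0,1)$ gives $\limsup_N\max\Sigma_N\le b_\infty$.

I claim that each $x\in(0,b_\infty)$ lies in $\Sigma_N$ for all large $N$. Otherwise Lemma A.2 gives, along a subsequence, points $\zeta_N>0$ with

$$f_N(\zeta_N)=x,\qquad \zeta_N^2\int\frac{\pi_N(d\lambda)}{(\lambda-\zeta_N)^2}\le1. \tag{23}$$

The inequality forces $\zeta_N\le(n+1)/2$, since otherwise $|\lambda-\zeta_N|<\zeta_N$ on the whole support. Pass to a limit $\zeta$. There are three cases.

- If $\zeta=0$, then $f_N(\zeta_N)\to\infty$, a contradiction.
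- If $0<\zeta\le1$, the bound in (23) gives uniform integrability of $(\lambda-\zeta_N)^{-1}$. Hence $x=f_\infty(\zeta)\ge b_\infty$, a contradiction.
- If $\zeta>1$, Fatou's lemma makes $\int(\lambda-\zeta)^{-2}d\pi_\infty$ finite. But $\lambda(\theta)$ takes the value $\zeta$ at a point with equal coordinates, where its gradient is nonzero. The integral therefore diverges.

This proves the claim, and with it $\liminf_N|\Sigma_N|\ge b_\infty$. The bounds in Theorem 2 and equation (5) now give

$$\frac{C_{RE}}M\to\frac{n\sigma^2}{16}\,b_\infty,\qquad \frac{C_{LS}}M\to\frac{(n+2)\sigma^2}{16}.$$

The eigenvalues $\lambda(\theta)$ average to $1+n/2$. By (6) and Jensen's inequality, $C_P/M\le\sigma^2n/(2(n+2))$. This proves the claims for general $d$.

For $d\ge3$, note that $f_\infty$ is convex on $(0,1)$ and

$$f_\infty'(1^-)=-1+\frac4{n^2}\,w_d,\qquad w_d=\mathbb E\Big[\Big(1-\frac1d\sum_i\cos\theta_i\Big)^{-1}\Big].$$

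Averaging over triples of coordinates and applying Jensen's inequality gives $w_d\le w_3$, and $w_3=1.516\ldots$ (Watson, 1939). Since $n\ge6$, the derivative is negative. Hence $b_\infty=f_\infty(1)=1+2/n$. □

### A.6 Proof of Proposition 5.1

The matrix $\Lambda$ in (6) is symmetric with eigenvalues in $[1,n+1]$. Let $e_t=\hat p_t-\Lambda^{-1}\alpha$. Then

$$p_t-\hat p_t=-\Lambda e_t+\varepsilon_t,\qquad \Delta_t=\tfrac12\,\mathbb E\,e_t^\top\Lambda(\Lambda-I)e_t .$$

Along a unit eigenvector with eigenvalue $\lambda$, the pair $(e_t,\tau_t)$ follows the recursion of Lemma A.1 with

$$A'=\begin{pmatrix}\frac12-a\lambda&1\\[2pt]-\frac{1-a}2\lambda&-\frac12\end{pmatrix},\qquad
\Omega=\sigma^2\begin{pmatrix}a\\ \frac{1-a}2\end{pmatrix}\begin{pmatrix}a\\ \frac{1-a}2\end{pmatrix}^{\!\top}.$$

The trace of $A'$ is $-a\lambda<0$ and its determinant is $(2\lambda-1)/4>0$, so the lemma applies. Solving for the first entry of $X$ gives

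$$t\,\mathbb Ee_t^2\to\frac{\sigma^2}{\lambda^2}\Big(\frac{a\lambda}2+\frac{\lambda}{2a(2\lambda-1)}\Big).$$

For $1\le\lambda\le n+1$ the bracket is at most $a(n+1)/2+1/(2a)=\sqrt{n+1}$. Multiplying by $\lambda(\lambda-1)/2$, summing over eigenvectors and comparing with (6) completes the proof. □
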